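# Frequency-locked clusters enable perfect spike-count correlation between distant populations under hyperbolic collective chaos

Claude

*Autonomous unpublished manuscript*

## Abstract

Delay-coupled populations of quadratic integrate-and-fire neurons contain clusters of cells with a common firing rate. Akao et al. observed that these clusters correlate distant regions during theta-gamma coupling, and asked whether they can do so when the population activity is chaotic. We answer this question in the infinite-size limit, for conductance-based synapses and arbitrary delays.

Each cluster is labelled by an integer cohomology class of the attractor. In every mixing state, the spike-count correlation of two firing clusters with proportional labels tends to one as the counting window grows. Our main result is a converse. Suppose that the state has a hyperbolic coding, as the natural measure of a hyperbolic attractor does, and that no population receives periodic input. For almost every finite sample of neurons, we prove that the long-window covariance matrix exists, and we determine its kernel. Each neuron outside the clusters adds one to its rank, whereas all the clusters together add at most the first Betti number of the attractor. Thus, almost surely, perfect correlation occurs only between clusters.

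Finally, we construct two-region networks, with many populations and non-physiological parameters, that have a mixing hyperbolic attractor. On it the population signals of the two regions are almost uncorrelated at every lag, while a cluster in one region fires spike for spike with a cluster in the other.

## I. INTRODUCTION

Oscillations are widely thought to support communication between distant brain regions. Akao, Shirasaka, Jimbo, Ermentrout and Kotani [1] studied this idea in two delay-coupled modules of quadratic integrate-and-fire (QIF) neurons, using the mean field reduction of [2,3]. They found a torus on which theta and gamma rhythms coexist. In their simulations, long-range covariance was concentrated in clusters of neurons with equal firing rates.

Long-range coupling can also produce collective chaos, which decorrelates the signals of the two regions [4]. Firing-rate plateaus have been seen numerically in chaotic networks [5,6], and chaos arises from torus breakdown in forced QIF mean fields [7]. The authors of [1] therefore asked whether clusters can still support synchronized long-range communication in a chaotic regime. The mean field equations do not answer this directly, because they describe only population averages.

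Here we determine which spike counts are perfectly correlated in such a regime. We first show that clusters with proportional topological labels become perfectly correlated in any mixing state (Theorem 1). For states with a hyperbolic coding and non-periodic inputs, we then find every linear combination of spike counts whose variance grows sublinearly, for almost every choice of neurons (Theorem 2). Last, we show that synchronous clusters and decorrelated population signals can coexist in a network of this type (Theorem 3).

Several ingredients are known. The link between the QIF neuron and Hill's equation goes back to [8]. The topological labelling of spectral gaps is due to Johnson and Moser [9] and Johnson [10]; see also [11]. Theorem 1 is a short consequence of that theory, and it describes a form of phase synchronization of chaos [12].

Closest to Theorem 2 are the central limit theorem for eigenvalue counts of random potentials [13] and the limit and Livšic theorems for quasimorphisms on subshifts [14]. Our potentials are deterministic, and a distant symbol need not have a uniformly bounded effect on a spike count. Comparison of periodic spectra by analytic continuation was used in [15] to prove positivity of Lyapunov exponents. The main new step here is a linear independence theorem for the firing rates of neurons outside the clusters (Proposition 1).

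## II. METHODS

### A. Dynamics of the neurons and of the mean field

We consider finitely many populations $X,Y,\dots$, grouped into regions. After an affine change of voltage, a neuron of $X$ with current $I$ obeys

$$\dot V=V^2+I-\sum_Y g_{XY}(t)\,(V-e_{XY}).\tag{1}$$

It spikes at $V=+\infty$ and is reset to $-\infty$. The reversal potential $e_{XY}$ is positive for excitatory $Y$ and negative for inhibitory $Y$.

The currents in $X$ are Lorentzian with median $\bar I_X$ and half-width $\Delta_X>0$. The mean voltage $v_X$ and firing rate $r_X$ form the variable $W_X=v_X+i\pi r_X$, and the mean field equations are [1,3]

$$\begin{aligned}\dot W_X&=W_X^2+\bar I_X+i\Delta_X-\sum_Y g_{XY}(W_X-e_{XY}),\\ \tau_Y\dot s_Y&=-s_Y+r_Y,\qquad g_{XY}(t)=J_{XY}\,s_Y(t-\tau_{XY}),\end{aligned}\tag{2}$$

with $J_{XY}\ge0$. The model of [1] has four populations. We take Eqs. (1) and (2) as our model, so the network size tends to infinity before the counting window does.

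Let $\Omega$ be a compact set of solutions of Eq. (2) on $\mathbb R$, in the topology of locally uniform convergence, that is invariant under the time shifts $S_t$. A *collective state* is an ergodic probability measure $\mu$ whose support is such a set $\Omega$. Variances and correlations refer to $\mu$.

### B. Spike counts and clusters

Put $G_X=\sum_Yg_{XY}$. The substitution $V=G_X/2-\dot\psi/\psi$ turns Eq. (1) into

$$-\ddot\psi+U_X\psi=I\psi,\qquad U_X=\tfrac14G_X^2+\tfrac12\dot G_X-\sum_Yg_{XY}e_{XY}.\tag{3}$$

Spikes are the zeros of $\psi$. The *input* $U_X$ is a continuous function on $\Omega$, evaluated along an orbit. We use four standard facts about Eq. (3).

**(F1)** Let $N(s,t)$ count the spikes in $(s,t]$ of a neuron reset at time $s$. By Sturm's theory, this is the number of Dirichlet eigenvalues on $[s,t]$ that are at most $I$. It is monotone in $I-U_X$ and is at most $C(t-s)$. Another initial voltage changes it by at most one. Hence $N$ is additive over adjacent intervals up to an error of one.

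**(F2)** For an invariant probability measure $\mu'$ on $\Omega$, the rate $\rho_{\mu'}(I)=\lim T^{-1}\int N(0,T)\,d\mu'$ is continuous and nondecreasing in $I$. There is an analytic function $w_{\mu'}$ on the upper half-plane whose imaginary part has boundary values $\pi\rho_{\mu'}$, and $\gamma_{\mu'}=-\operatorname{Re}w_{\mu'}$ is positive. Both $\rho_{\mu'}(I)$ and $w_{\mu'}(z)$ are affine and weakly continuous in $\mu'$ [9,10].

**(F3)** Let $\Sigma_X$ be the $\mu$-almost sure spectrum of Eq. (3). It contains the spectrum along every orbit in $\Omega$. The rate $\rho_\mu$ is constant on an open interval exactly when that interval misses $\Sigma_X$. For $I\notin\Sigma_X$, Eq. (3) has an exponential dichotomy over $\Omega$ [10].

The unstable direction of this dichotomy is a continuous map $\phi:\Omega\to\mathbb R/\mathbb Z$, which also depends continuously on $I$. The function $\phi(S_t\omega)$ is a solution of Eq. (1) written as a phase, with spikes at $\phi=0$. It attracts every other solution except one.

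**(F4)** For a periodic orbit $p$ of period $T_p$, write $\rho_p,w_p,\gamma_p$ for the quantities associated with its invariant measure. Then $w_p$ extends continuously to $\mathbb R$, and a discrete set of *edges* divides $\mathbb R$ into open bands and gaps [16].

- On a band, $\gamma_p=0$ and $\rho_p$ is analytic and strictly increasing. Its derivative tends to infinity at an edge.
- On a gap, $\gamma_p>0$ and $\rho_p$ is a constant in $\mathbb Z/T_p$.
- The spectrum is the closure of the bands, and $\gamma_p(z)-\operatorname{Im}\sqrt z\to0$ as $z\to\infty$.
- If $\rho_p\in\mathbb Z/L$ on every gap, then the input along $p$ has period $L$ (Borg and Hochstadt [17]).

A *cluster* of $X$ is a component of $\mathbb R\setminus\Sigma_X$, that is, a plateau of the firing rate. It is *firing* if its rate is positive. Its *label* $k$ is the homotopy class of $\phi$, which is constant across the cluster. Labels belong to the torsion-free group $H^1(\Omega;\mathbb Z)$ of homotopy classes of maps $\Omega\to\mathbb R/\mathbb Z$. This group is the same for all populations and regions, and its rank $b_1$ is the first Betti number of $\Omega$.

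For a neuron in a cluster, (F1) gives

$$\big|N(0,T)-\big(\text{winding of }\phi(S_t\omega)\text{ over }0\le t\le T\big)\big|\le2.\tag{4}$$

Thus $\rho_p=k(p)/T_p$, where the integer $k(p)$ is the winding along $p$.

### C. Chaotic collective states

Let $Z(t)$ list the variables of Eq. (2) at the times $t$ and $t-\tau_{XY}$. On $\Omega$, the function $Z$ is uniformly Lipschitz in $t$, and $U_X$ is a polynomial in $Z$.

A *hyperbolic coding* of $\mu$ consists of:

- a finite or countable alphabet $\mathcal A$ with at least two letters;
- a probability measure $\nu$ on $\mathcal A^{\mathbb Z}$, invariant under the shift $\sigma$;
- a return time $R(x)\ge R_0>0$ with mean $\bar R$;
- a map $x\mapsto\omega_x\in\Omega$ with $S_{R(x)}\omega_x=\omega_{\sigma x}$.

We require $\mu$ to be the law of $S_s\omega_x$ under $d\nu\,ds/\bar R$ on $0\le s<R(x)$. Write $t_n(x)$ for the $n$-th return time and $Z_x$ for $Z$ along $\omega_x$. We also require the following, for some $\lambda<1$.

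**(H1)** All moments of $R$ are finite. If $x_j=y_j$ for $|j|\le n$, then $|R(x)-R(y)|\le C\lambda^n$, and $|Z_x(t)-Z_y(t)|\le C\lambda^n$ for $0\le t\le R(x)$.

**(H2)** The measure $\nu$ is a Gibbs measure of a Hölder potential. We use only these standard consequences [18,19].

- Functions of the coordinates $j<0$ and of the coordinates $j\ge\ell\ge0$ satisfy $|\operatorname{Cov}_\nu(f,g)|\le C\lambda^\ell\|f\|_1\|g\|_1$.
- We have $\|t_n-n\bar R\|_4\le C\sqrt n$. For bounded Hölder $h$ of mean zero, $\|\sum_{j<n}h\circ\sigma^j\|_2\le C_h\sqrt n$.
- Cylinders have positive measure. Replacing one word by another of the same length has a bounded Hölder Radon–Nikodym derivative.

The natural (SRB) measure of a nontrivial hyperbolic attractor of a $C^2$ flow has such a coding: induce Bowen's symbolic dynamics [18] on one symbol. Unbounded return times are allowed with the Young towers of Hénon-like attractors [20] in mind.

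Periodic words give a countable family $\mathcal P$ of periodic orbits. The shadowing estimate (A1) of Appendix A gives three properties.

- **(P1)** These orbits are dense in $\Omega$.
- **(P2)** The measures of the words $p^nq^n$ converge to a proper convex combination of the measures of $p$ and $q$.
- **(P3)** For $\nu$-almost every $x$, the measures of the words $x_0\cdots x_{n-1}$ converge to $\mu$, and their periods divided by $n$ converge to $\bar R$.

We call $U_X$ *non-periodic* if there is no $L>0$ with $U_X\circ S_L=U_X$ on $\Omega$. For a mixing state, this only means that $U_X$ is not constant.

## III. RESULTS

From now on, neuron $i$ has population $X_i$, current $I_i$, rate $\rho_i$ under $\mu$, and count $N_i(T)=N_i(0,T)$. The neurons may lie in any regions.

### A. Mixing makes clusters perfectly correlated

**Theorem 1.** *Let $\mu$ be a collective state, and consider neurons in clusters with labels $k_i$.*

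*(a) If $\sum a_ik_i=0$ with real coefficients, then $\sum a_iN_i(T)$ is bounded uniformly in $T$ and $\omega$.*

*(b) If $\mu$ is mixing, then $\operatorname{Var}N_i(T)\to\infty$ for every neuron in a firing cluster. Two such neurons with proportional labels have a count correlation that tends to $1$. If $b_1=1$, this holds for every pair of them.*

*Proof.* (a) A real relation is a combination of integer relations. For an integer relation, $\sum a_i\phi_i$ is null-homotopic and lifts to a continuous real function on $\Omega$. Its winding is therefore bounded, and Eq. (4) applies.

(b) We use Leonov's argument [21]. Let $F_t$ be the winding of $\phi$ over $[0,t]$ minus $\rho t$. It has mean zero, and

$$F_t+F_T\circ S_t=F_T+F_t\circ S_T .$$

Suppose that $F_T$ is bounded in $L^2$ along a sequence $T\to\infty$. Pass to a weak limit $h$. By mixing, $F_t\circ S_T$ tends weakly to zero, so $F_t=h-h\circ S_t$. Then $e^{2\pi i(\phi+h)}$ is an eigenfunction of the flow with frequency $\rho>0$, which contradicts mixing.

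If the labels are proportional, then $N_1-(\rho_1/\rho_2)N_2$ is bounded by (a). Since the variances diverge, the correlation tends to $1$. ∎

### B. Firing rates outside the clusters are linearly independent

To each neuron we attach the function $p\mapsto\rho_p(I)$ on $\mathcal P$. For all cluster neurons together, these functions span at most $b_1$ dimensions. The other neurons behave very differently.

**Proposition 1.** *Suppose that $\mu$ has a hyperbolic coding and that $U_X$ is non-periodic. Let $\mathcal E$ be a finite-dimensional space of real functions on $\mathcal P$. Then $p\mapsto\rho_p(I)$ belongs to $\mathcal E$ for at most countably many $I\in\Sigma_X$.*

*Proof.* We first establish the following claim.

(∗) *An open interval $A$ containing no edge of any $p\in\mathcal P$ lies either in a band of every $p$ or in a gap of every $p$.*

Suppose that $A$ lies in a band of $p$ and in a gap of $q$. By (P2), the measures of some $p_n\in\mathcal P$ converge to a combination of those of $p$ and $q$, with weights $\alpha$ and $1-\alpha$ in $(0,1)$. The limit of $\rho_{p_n}$ is not constant on $A$. So $A$ lies in a band of $p_n$ for large $n$, and $\gamma_{p_n}=0$ on $A$.

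These positive harmonic functions converge in the upper half-plane to $\alpha\gamma_p+(1-\alpha)\gamma_q$. Their boundary measures therefore converge vaguely, and the limit vanishes on $A$. This contradicts $\gamma_q>0$ and proves (∗).

Now suppose that the set $B$ of currents in the statement is uncountable. Choose $p_1,\dots,p_d$ so that evaluation at these orbits is an isomorphism $\mathcal E\to\mathbb R^d$. There are then constants $c_j(p)$ such that

$$\rho_p(I)=F_p(I):=\sum_jc_j(p)\rho_{p_j}(I)\qquad(I\in B,\ p\in\mathcal P).$$

Choose $I_0\in B$ that is not an edge of any $p$ and is a limit of points of $B$ from both sides. Only countably many points of $B$ fail these conditions. Let $A\ni I_0$ be an open interval with endpoints in $B$, whose closure contains no edge of $p_1,\dots,p_d$. Every $F_p$ is analytic near $\bar A$, and $\rho_p=F_p$ near $I_0$ by the identity theorem.

If $I_0$ is in a band of $p$, that band cannot end inside $A$, because $F_p'$ is bounded there. If $I_0$ is in a gap of $p$, then $F_p$ is constant on $\bar A$. In this case $\rho_p$ has equal values at the endpoints of $A$, so it is constant on $A$. In both cases $A$ contains no edge of $p$, and $\rho_p=F_p$ on $A$.

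If $A$ were in a gap of every $p$, then (P1) and strong resolvent convergence would give $A\cap\Sigma_X=\emptyset$. This is impossible, since $I_0\in\Sigma_X$. By (∗), $A$ is in a band of every $p$. Hence $w_p=i\pi\rho_p$ on $A$, and

$$w_p=\sum_jc_j(p)\,w_{p_j}$$

holds on $A$. By analytic continuation it holds on the closed upper half-plane.

It follows that every edge of every $p$ belongs to the discrete set of edges of $p_1,\dots,p_d$. Applying (∗) to each complementary interval shows that all $p\in\mathcal P$ have the same spectrum.

Extend $\gamma_p-\gamma_q$ to $\mathbb C$ by even reflection. It is continuous, is harmonic off the common spectrum, and vanishes on that spectrum and at infinity. So it is zero. Then $\rho_p-\rho_q$ is constant, and it vanishes for very negative $I$.

Fix $p$. For every $q$, we have shown that $\rho_q\in\mathbb Z/T_p$ on all gaps. By (F4), the input along $q$ has period $T_p$. By (P1), $U_X\circ S_{T_p}=U_X$ on $\Omega$, a contradiction. ∎

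### C. Only clusters are perfectly correlated under hyperbolic chaos

**Theorem 2.** *Suppose that $\mu$ has a hyperbolic coding. Let $X_1,\dots,X_m$ be populations, not necessarily distinct, with non-periodic inputs. For Lebesgue almost every $(I_1,\dots,I_m)$, the limit*

$$D_{ij}=\lim_{T\to\infty}T^{-1}\operatorname{Cov}\big(N_i(T),N_j(T)\big)$$

*exists. Moreover, for every $a\in\mathbb R^m$, the following are equivalent.*

1. *$a\cdot Da=0$.*
2. *The variance of $\sum a_iN_i(T)$ is bounded in $T$.*
3. *We have $a_i=0$ for every neuron outside the clusters, and $\sum a_ik_i(p)/T_p$ has the same value for all $p\in\mathcal P$.*

The conclusion thus holds with probability one when the neurons are drawn independently from their populations.

*Proof.* Appendix A shows that $D$ exists almost everywhere and that condition 3 implies condition 2. Clearly 2 implies 1. Appendix A also shows, for almost every choice of currents, that

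$$a\cdot Da=0\ \Longrightarrow\ p\mapsto\sum_ia_i\rho_p(X_i,I_i)\ \text{ is constant on }\mathcal P.\tag{5}$$

For each $i$, consider the tuples for which $I_i\in\Sigma_{X_i}$ and the rate function of neuron $i$ is a linear combination of the others and of the constant function. This set is $\sigma$-compact. By Proposition 1, its sections in the variable $I_i$ are countable, so it has measure zero.

Outside these null sets, Eq. (5) forces $a_i=0$ whenever $I_i\in\Sigma_{X_i}$. Thus 1 implies 3. ∎

**Corollary.** *In the setting of Theorem 2, the following hold for almost every choice of currents.*

*(a) Let $m_0$ be the number of sampled neurons outside the clusters. Let $m_1$ be the dimension, modulo constants, of the span of the functions $k_i(p)/T_p$. Then*

$$\operatorname{rank}D=m_0+m_1,\qquad m_1\le b_1 .$$

*(b) Suppose also that $\mu$ is mixing and $b_1=1$. Two neurons with positive rates have limiting count correlation $\pm1$ if and only if both belong to clusters. In that case the correlation is $1-O(1/T)$, and $D_{ij}=D_0\rho_i\rho_j$ with a constant $D_0>0$ that depends only on $\mu$.*

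*Proof.* Part (a) is the description of the kernel. In (b), Theorems 1(b) and 2 give $D_{ii}>0$ for every neuron with positive rate. If one neuron of a pair is outside the clusters, their $2\times2$ matrix is nonsingular by Theorem 2. For cluster neurons, the quantities $N_i/\rho_i$ differ from one another by bounded amounts, by Theorem 1(a). This gives the remaining claims. ∎

### D. Clusters can be synchronous while the regions are decorrelated

The preceding results do not assert that chaotic states with firing clusters exist. The next theorem provides such states, with the decorrelation envisaged in [1].

**Theorem 3.** *Fix $\delta>0$, a delay $\tau>0$, and reversal potentials $e_E>0>e_I$. There is a two-region network of the form (2) in which $e_{XY}=e_E$ or $e_I$ according to the type of $Y$. Its local connections have no delay. Its long-range connections are reciprocal and excitatory, with delay $\tau$. It has a hyperbolic attractor with a mixing SRB measure and the following properties.*

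*(a) At every time lag, each signal $r_X$ or $v_X$ of region 1 and each such signal of region 2 have a correlation coefficient of modulus less than $\delta$.*

*(b) Each region contains an excitatory population with a fraction greater than $1-\delta$ of its neurons in one firing cluster. Take one neuron from each of these two clusters, and exclude one initial voltage for each. After a transient, their spikes are in one-to-one correspondence, and corresponding spikes are less than $\delta$ mean interspike intervals apart.*

By Theorem 1(b), the count correlation of these two neurons tends to $1$. The construction is in Appendix B. Each region carries its own chaotic variable, which dominates its population signals. The regions share an irregular clock that delivers one brief pulse per cycle. The cluster neurons are subthreshold for the chaotic variable and fire once per pulse.

## IV. DISCUSSION

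Clusters can support synchronized long-range firing under collective chaos. Under the assumptions of Theorem 2, they are almost surely the only neurons with perfectly correlated spike counts. The reason is topological. A cluster neuron counts how often the population state winds around a hole in the attractor, and this winding is the same quantity in every region. Any other neuron has count fluctuations that no linear combination of the other sampled neurons can cancel.

This differs from the torus of [1]. On a torus with linear flow, every cluster count stays within a bounded distance of its mean. Mixing makes these counts diffuse, and when $b_1=1$ they all diffuse together. Clusters with different firing rates then become perfectly correlated, and their long-window Fano factors $D_0\rho_i$ are proportional to their rates. Both predictions can be tested in simulations.

The results have several limits. We have not shown that the four-population model has a hyperbolic coding at physiological parameters. Theorem 3 uses many populations and widely separated time scales. The exceptional null set in Theorem 2 cannot be removed, since two neurons with the same population and current have the same count. Finally, noise or finite network size may cause phase slips and so limit the windows over which Eq. (4) holds.

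## Appendix A: Derivation of the long-window covariance

All currents lie in a bounded interval $\mathcal K$. Norms and expectations refer to $\nu$ unless stated otherwise.

### 1. Two comparison estimates

The first estimate is a form of spectral averaging [22].

**Lemma 1.** *Let $N,\tilde N$ be the counts on $[s,t]$ for inputs $U,\tilde U$ bounded by $B$. Then*

$$\int_{\mathcal K}|N-\tilde N|\,dI\le C(\mathcal K,B)\int_s^t|U-\tilde U| .$$

*Proof.* Let $E_k(\alpha)$ and $\psi_k$ be the Dirichlet eigenvalues and normalized eigenfunctions for $U+\alpha(\tilde U-U)$. Then $E_k'=\int(\tilde U-U)\psi_k^2$. The left side is at most $\int_0^1\sum_{E_k\in\mathcal K}|E_k'|\,d\alpha$.

A unit vector $f$ in the span of the eigenfunctions with $E_k\in\mathcal K$ satisfies $f^2\le2\|f\|_2\|f'\|_2\le C$ pointwise. Hence $\sum_{E_k\in\mathcal K}\psi_k^2\le C$ pointwise, and the bound follows. ∎

Next suppose that $x$ and $y$ agree at the coordinates $0,\dots,n-1$, and put $\delta_j=\lambda^{\min(j,n-1-j)}$. Let $\beta$ be the time shift that aligns their middle returns. Summing (H1) outward from the middle gives

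$$\begin{aligned}|t_j(y)-t_j(x)-\beta|&\le C\delta_j&&(0\le j\le n),\\|Z_y(t+\beta)-Z_x(t)|&\le C\delta_j&&(t_j(x)\le t\le t_{j+1}(x),\ j<n).\end{aligned}\tag{A1}$$

By Lemma 1, the counts along $x$ and $y$ between returns $j$ and $k$ differ by at most $C+d(I)$, where

$$d\le C\big(t_k(x)-t_j(x)\big),\qquad\int_{\mathcal K}d\,dI\le C\sum_{j\le l<k}\delta_l\,R(\sigma^lx).\tag{A2}$$

### 2. Existence of the variance per return

Fix $a$, and define

$$f_n(x)=\sum_ia_i\big[N_i(0,t_n(x))-\rho_it_n(x)\big],\qquad B_n=\|f_n\|_2 .$$

By (F1), $|f_n|\le Ct_n$ and $|f_{n+k}-f_n-f_k\circ\sigma^n|\le C$. The ergodic theorem gives $\mathbb Ef_n/n\to0$. Approximate additivity then gives $|\mathbb Ef_n|\le C$.

Put $\ell_n=\lceil A\log(n+1)\rceil$, with $A$ large. Replace all coordinates of $x$ outside $[-\ell_n,n+\ell_n)$ by a fixed letter. By Eq. (A2), the resulting error $d_n$ in a count over $n$ returns satisfies

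$$\int_{\mathcal K}\mathbb E\,d_n^2\,dI\le Cn^2\lambda^{\ell_n}.$$

This is summable in $n$. So for almost every choice of currents, and for every $a$, there are mean-zero functions $\tilde f_n$ of those coordinates with $\|f_n-\tilde f_n\|_2\le C$.

Let $g=3\ell_{n+k}$. Inserting or removing $g$ returns costs $O(g)$ in $L^2$, so

$$\|f_{n+k}-\tilde f_n-\tilde f_k\circ\sigma^{n+g}\|_2\le C\log(n+k).$$

By (H2), the covariance of the two functions subtracted here is at most $Cnk\lambda^{\ell_{n+k}}\le C$ in modulus. Therefore

$$B_{n+k}=(B_n^2+B_k^2)^{1/2}+O(\log(n+k)).$$

Splitting into halves shows that $\max_{n\le2^j}B_n/\sqrt n$ increases by at most $Cj2^{-j/2}$ when $j$ increases by one. Thus $B_n\le C\sqrt n$, and

$$B_{n+k}^2\le B_n^2+B_k^2+C\sqrt{n+k}\,\log(n+k).$$

The de Bruijn–Erdős theorem [23] says that such approximate subadditivity implies convergence of $B_n^2/n$, provided the error $\epsilon(n)$ is increasing and $\sum\epsilon(n)/n^2<\infty$. These conditions hold here.

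### 3. Passage to windows of fixed duration

Let $F_T(x,s)=\sum a_i[N_i(s,s+T)-\rho_iT]$ along $\omega_x$, for $0\le s<R(x)$. Put $n=\lfloor T/\bar R\rfloor$. We claim that

$$\big\|\sup_s|F_T-f_n|\big\|_2=O(T^{4/9}).\tag{A3}$$

The difference is at most $CY$, where $Y=|t_n-T|+R$ and $\|Y\|_4\le C\sqrt T$. The event $Y>T^{2/3}$ therefore contributes $O(T^{2/3})$ to the squared norm.

On its complement, $s+T$ is within $K=O(T^{2/3})$ returns of $t_n$. Mark every $L$-th return on both sides of $t_n$, with $L=\lceil T^{4/9}\rceil$. The largest centered count from $t_n$ to a mark has squared norm at most

$$\sum_{j\le K/L+1}CjL=O(T^{8/9}).$$

The longest time between consecutive marks has norm $O(L+\sqrt K)$, by (H2). These bounds prove Eq. (A3).

Equation (A3) remains true with $\hat f=\tilde f_n\circ\sigma^{3\ell_n}$ in place of $f_n$. The measure $\mu$ carries the additional weight $R/\bar R$. On $\{R\le T^{1/18}\}$, the weighted squared error is $O(T^{17/18})$. On the complement it is negligible by Hölder's inequality, because $R$ has all moments.

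By (H1), $R$ is within $C\lambda^{\ell_n}$ of a function of the coordinates $|j|\le\ell_n$. So (H2) gives $\mathbb E[R\hat f^2]=\bar R\|\hat f\|_2^2+O(1)$. Since $|\int F_T\,d\mu|\le C$, we obtain

$$\lim_{T\to\infty}T^{-1}\operatorname{Var}_\mu\Big(\sum a_iN_i(T)\Big)=\bar R^{-1}\lim_{n\to\infty}B_n^2/n.\tag{A4}$$

Polarization gives the matrix $D$.

### 4. Bounded variance for cluster combinations

Assume condition 3 of Theorem 2. By (P3), the constant in that condition is $\sum a_i\rho_i$.

Choose $\eta>0$ so that $I_i\pm\eta$ lie in the cluster of $I_i$ whenever $a_i\ne0$. Let $p$ be the periodic word $x_0\cdots x_{n-1}$. By Eq. (A1), $T_p=t_n(x)+O(1)$. Also, there is a fixed $\ell$ such that the aligned inputs along $x$ and $p$ differ by at most $\eta$ between returns $\ell$ and $n-\ell$.

On this interval, the count of neuron $i$ along $x$ lies between the counts along $p$ at the currents $I_i-\eta$ and $I_i+\eta$. By Eq. (4), each of these equals $k_i(p)$, up to a constant and the spikes in the first and last $\ell$ returns. Hence

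$$|f_n(x)|\le C\big(H(x)+H(\sigma^nx)\big),\qquad H=\sum_{|j|\le\ell}R\circ\sigma^j .$$

Apply this with $n$ the last return before time $s+T$. The suspension flow preserves $d\nu\,ds$, and $\mathbb E[RH^2]<\infty$. Therefore $F_T$ is bounded in $L^2(\mu)$.

### 5. Positive variance from two periodic orbits

We prove Eq. (5). For a periodic word $p$ of length $|p|$, define its drift per letter by

$$\kappa_p=\frac{T_p}{|p|}\sum_ia_i\big(\rho_p(X_i,I_i)-\rho_i\big).$$

Suppose that the function in Eq. (5) is not constant. Then some drift is nonzero, whereas (P3) gives drifts tending to zero. So there are words with $\kappa_p>\kappa_q$. After taking powers, we may assume that they have equal lengths.

Let $v=p^k$ and $u=q^k$ have length $L$. For $x$ in the cylinder $[v]$ at the coordinates $0,\dots,L-1$, let $x'$ be obtained by replacing $v$ with $u$. For $0\le j\le n-L$, we compare $f_n(\sigma^{-j}x)$ with $f_n(\sigma^{-j}x')$ by cutting at returns $0$ and $L$.

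On the two outer blocks, $x$ and $x'$ agree. On the middle block, $x$ agrees with $p^\infty$ and $x'$ agrees with $q^\infty$. Also $f_L(p^\infty)=\kappa_pL+O(1)$, and likewise for $q$. Four applications of Eqs. (A1) and (A2) give

$$f_n(\sigma^{-j}x)-f_n(\sigma^{-j}x')\ge(\kappa_p-\kappa_q)L-C-\sum_i|a_i|\,e_i,$$

where the errors $e_i\ge0$ do not depend on $a$ and satisfy

$$\int_{\mathcal K}\mathbb E\big[e_i\,\big|\,[v]\big]\,dI_i\le C_{p,q}\qquad\text{uniformly in }j,n,L .$$

Here we used two facts. Return times in the middle block are bounded in terms of $p$ and $q$. Those outside it have bounded conditional means, by (H1) and (H2).

Two applications of Fatou's lemma show that

$$\liminf_{L\to\infty}\ \liminf_{n\to\infty}\ \frac1n\sum_{j=0}^{n-L}\sum_i\mathbb E\big[e_i\,\big|\,[v]\big]<\infty$$

for almost every choice of currents. This holds simultaneously for the countably many pairs $p,q$. We can therefore fix a large $L$ and $c>0$ such that, for infinitely many $n$,

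$$\sum_{j=0}^{n-L}\int_{[v]}\big(f_n(\sigma^{-j}x)-f_n(\sigma^{-j}x')\big)\,d\nu\ge cn .$$

Let $\Gamma$ be the density on $[u]$ of the image of $\nu|_{[v]}$ under the replacement. The function $h=\mathbf 1_{[v]}-\Gamma\mathbf 1_{[u]}$ is bounded and Hölder, and has mean zero. The left side above equals

$$\mathbb E\Big[f_n\sum_{j=0}^{n-L}h\circ\sigma^j\Big]\le C_hB_n\sqrt n .$$

Thus $B_n\ge c'\sqrt n$ for infinitely many $n$. By Eq. (A4), $a\cdot Da>0$. ∎

## Appendix B: Construction of the two-region network

We specify a target flow, realize it with current-based synapses, and then restore the conductances and delays. The realization follows the approximation method of [24]. The small parameters are chosen in the order $\eta$, $1/M$, the approximation error, $\kappa$, $\varepsilon$.

### 1. A pulse that evokes one spike

Choose a smooth $\Pi\ge0$, supported in $[-1,1]$, so that the solution of

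$$\dot V=V^2-1+\Pi(t),\qquad V(-1)=-1,$$

spikes once and has $V(1)=-1$. Such a pulse is obtained by varying the amplitude of a bump function.

The rest state $-1$ is attracting. So there are a closed interval $\mathcal J$ around it and constants $c,L_0>0$ with the following properties, under any added forcing bounded by $3c$.

- Without the pulse, $\mathcal J$ is forward invariant.
- Every solution in $\mathcal J$ at time $-1$ spikes exactly once before time $L_0$. The spike lies in $(-1,1)$, and the solution is in the interior of $\mathcal J$ at time $L_0$.

Choose $\Delta_0>0$ with $(2/\pi)\arctan(c/\Delta_0)>1-\delta$.

### 2. The target flow

The map $\Theta(\alpha,\zeta)=(3\alpha,\ \zeta/10+e^{i\alpha}/2)$ of the solid torus has a hyperbolic solenoid attractor $\Lambda$. It commutes with the involution $\iota(\alpha,\zeta)=(\alpha+\pi,-\zeta)$.

Suspend $\Theta\times\Theta$ with a common clock $\theta\in\mathbb R/\mathbb Z$, whose speed is

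$$\dot\theta=\big[1+\chi(\theta)(1+\cos\alpha_2)\big]^{-1}.$$

Here $\chi,\chi_1,\chi_2$ are nonzero bump functions with values in $[0,1]$ and supports in $(1/4,3/4)$. The supports of $\chi_1$ and $\chi_2$ are disjoint. Return times lie in $[1,2]$, and they differ at fixed points with $\alpha_2=0$ and $\alpha_2=\pi$. The flow commutes with $\iota$ acting on the first factor.

Put $\xi_i=\chi_1(\theta)\cos\alpha_i+\chi_2(\theta)\sin\alpha_i$. In each cycle, the integral of $\xi_i^2$ is bounded below, and $\xi_i$ vanishes for at least a quarter of the time. So its variance is at least some $c_0>0$ under every invariant measure.

Embed a neighborhood of the suspended $i$-th solenoid by coordinates $x_i\in\mathbb R^d$. Take the first coordinate to be $\xi_i$ and the second to be $\Pi(M\theta)$, with $\theta\in[-1/2,1/2)$. Take the others to be bounded by one, and even or odd under $\iota$. Then $\iota$ acts on $x_1$ by a diagonal sign matrix $Q$ that reverses $\xi_1$.

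Extend the joint flow, with strong normal contraction, to a smooth $Q$-equivariant system $\dot x=F(x)$ on $\mathbb R^{2d}$. It has a hyperbolic attractor, on which $|x|$ is bounded independently of $M$.

### 3. Realization with current-based synapses

Consider first the undelayed equations

$$\dot W_X=W_X^2+\bar I_X+i\Delta_X+\sum_YK_{XY}s_Y,\qquad\tau_Y\dot s_Y=-s_Y+r_Y.\tag{B1}$$

We require $K_{XY}\ge0$ for excitatory $Y$ and $K_{XY}\le0$ for inhibitory $Y$.

A *fast* population has $\bar I=b/\kappa^2$, $\Delta=1/\kappa^2$ and synaptic current $y/\kappa^2$. The variable $w=\kappa W$ obeys $\kappa\dot w=w^2+b+i+y$. Its stable equilibrium is $w_*(y)=i\sqrt{b+i+y}$.

The function $\Phi=\operatorname{Im}w_*$ is analytic and non-polynomial, and $\Phi'>0$. Choose $b$ so that $\Phi^{(k)}(0)\ne0$ for all $k\ge0$. We absorb the factor $\pi\kappa$ into the synaptic variable of each fast population.

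The functions $\Phi(y(z))$, with $y$ ranging over any nonempty open set of linear forms, span a dense subspace of $C^\infty(\mathbb R^n)$. Indeed, a compactly supported distribution that annihilates them does so for all $y$, by analyticity. Expanding at $y=0$ shows that all its moments vanish, so it is zero.

Each region contains three kinds of populations. Their inputs involve $x_i$, which is defined below as a linear combination of the synaptic variables of region $i$.

*Relay populations* are fast and excitatory, with $\tau_Y=\kappa$. There are $d$ of them, with inputs $y=\eta(\xi_i+\eta x_{i,k})$. In the limit $\kappa\to0$, their synaptic variables form a vector $u_i$ that is a diffeomorphic image of $x_i$.

*Local populations* are fast, with $\tau_Y=1$. Their inputs are linear forms $y_j(x_i,u_{3-i})$ within $\eta^2$ of the form $\eta\xi_i$, with positive coefficients on $u_{3-i}$. Define $x_i=\sum_jA_js_j$, with vectors $A_j\in\mathbb R^d$. In the limit $\kappa\to0$,

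$$\dot x_i=-x_i+\sum_jA_j\,\Phi\big(y_j(x_i,u_{3-i})\big).$$

By density, the right side can be made arbitrarily $C^2$-close to $F_i$ near the attractor. We may assume that the $A_j$ span $\mathbb R^d$.

*The principal population* is excitatory and has no outgoing synapses. It has $\bar I=-M^2$, $\Delta=\Delta_0M^2$ and synaptic current $M^2(x_{i,2}+\eta\xi_i)$.

Two duplications complete the network.

First we make the symmetry exact. Each population of region 1 receives a mirror copy with $x_1$ replaced by $Qx_1$ in its input. Each local population of region 2 receives a mirror copy that listens to the mirror relays. A local population and its mirror enter $x_i$ with coefficients $A_j/2$ and $QA_j/2$ in region 1, and with $A_j/2$ each in region 2. This averages the approximate vector field over the symmetry, so it stays close to $F$. Exchanging mirrors is now a symmetry of the network that acts as $(x_1,x_2)\mapsto(Qx_1,x_2)$.

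Second, each local population is split into an excitatory and an inhibitory twin with the same input. Positive outgoing weights are assigned to the first twin and negative ones to the second. We define $x_i$ using the excitatory twins. The long-range weights come only from relays and are positive.

In the limit $\kappa\to0$, the differences between twins decay exponentially. Once they vanish, $x$ obeys a closed equation. The remaining components of $s$ are driven by $x$ and contract. So do the principal variables $W$, since

$$2v=\frac{d}{dt}\log\operatorname{Im}W-\frac{\Delta}{\operatorname{Im}W}.$$

By structural stability, the limit system has a hyperbolic attractor that is orbit equivalent to the target and close to it in the coordinates $x$. By Fenichel's theorem [25], the same holds for Eq. (B1) when $\kappa$ is small.

### 4. Conductances and delays

In Eq. (2), multiply the variables $W,s$ of Eq. (B1) by $\varepsilon$, the currents and widths by $\varepsilon^2$, and the decay times by $1/\varepsilon$. Set $J_{XY}=\varepsilon K_{XY}/e_{XY}\ge0$. In the rescaled variables,

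$$\dot W_X=\varepsilon\Big[W_X^2+\bar I_X+i\Delta_X+\sum_YK_{XY}\,s_Y(t-\tau_{XY})\Big(1-\frac{\varepsilon W_X}{e_{XY}}\Big)\Big].$$

The whole system has the form $\dot z=\varepsilon f(z(t),z(t-\tau),\varepsilon)$, where $f(z,z,0)$ is the vector field (B1).

We apply the center manifold theorem for delay equations [26]. On compact sets and for small $\varepsilon$, it gives an attracting invariant manifold parametrized by $z(t)$. The flow on it is $\dot z=\varepsilon\,(f(z,z,0)+O(\varepsilon))$, with the error measured in $C^2$.

The hyperbolic attractor therefore persists. The mirror symmetry remains exact, and $U_X/\varepsilon^2\to-\sum_YK_{XY}s_Y$ uniformly on the attractor. Below we measure time in units of $1/\varepsilon$.

### 5. Mixing

The attractor is a suspension of $\Theta\times\Theta$ on $\Lambda\times\Lambda$. Its return time $R$ is continuous and differs at two fixed points. By [18], either its SRB measure is mixing, or there is a continuous map $f:\Omega\to\mathbb R/\mathbb Z$ that advances at a constant rate $\beta\ne0$.

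In the second case, $f\circ(\Theta\times\Theta)-f=\beta R\pmod 1$ on the section. The class of $f$ in $H^1(\Lambda\times\Lambda;\mathbb Z)=\mathbb Z[1/3]^2$ is then fixed by multiplication by $3$. So it is zero, and $f$ has a real lift.

Since $\Lambda\times\Lambda$ is connected, $\beta R$ is a coboundary plus a single integer. Then $R$ has the same value at all fixed points, a contradiction.

### 6. Population signals and clusters

The SRB measure is unique and hence mirror symmetric. The symmetry reverses $\xi_1$ and preserves $\xi_2$. Therefore

$$\operatorname{Cov}\big(\xi_1(t),\xi_2(t')\big)=0\qquad\text{for all }t,t'.\tag{B2}$$

Invariant measures of nearby flows are close to invariant measures of the target. So $\operatorname{Var}\xi_i\ge c_0/2$ when the approximations are good enough.

We claim that each signal of region $i$, after an affine normalization, is within $C\eta$ of $\pm\xi_i$ in $L^2(\mu)$. The constant $C$ does not depend on $\eta$ or on the later choices.

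For a fast population, the signal is a multiple of the real or imaginary part of $w_*(\pm\eta\xi_i+O(\eta^2))$, up to an error that vanishes with $\kappa$ and $\varepsilon$. Both parts of $w_*'(0)$ are nonzero, which proves the claim in this case.

For a principal population driven by the target, $w=W/M$ satisfies

$$\dot w=M\big(w^2-1+i\Delta_0+\Pi(M\theta)\pm\eta\xi_i\big).$$

Its bounded solution in the upper half-plane is a Weyl function. It depends continuously on uniformly bounded inputs under locally uniform convergence [9]. Hence $w$ is bounded independently of $M$. As $M\to\infty$, it converges to $i\sqrt{-1+i\Delta_0\pm\eta\xi_i}$ uniformly outside any fixed neighborhood of $\theta=0$.

Expanding in $\eta$ proves the claim for large $M$, and the same continuity carries it over to the network. Together with Eq. (B2), the claim gives part (a) of Theorem 3 for small $\eta$.

Finally, consider principal neurons with $|I/M^2+1|<c$. By the choice of $\Delta_0$, they form a fraction greater than $1-\delta$ of their population. Rescale voltage and time by $M$, and use Eq. (3). Near each pulse they obey the equation of Section B1, with added forcing less than $3c$, provided $\eta<c$ and the approximations are good enough. Consecutive pulses are more than $L_0+1$ apart when $M$ is large.

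A neuron started in $\mathcal J$ therefore fires exactly once per pulse, forever. Its rate does not depend on $I$, so by (F3) these currents lie in one firing cluster. Also by (F3), all initial voltages but one converge to the same attracting solution. Since $\mathcal J$ is mapped strictly into its interior, they eventually fire in the same way.

The two regions share their pulses. Each pulse lasts $2/M$, while the cycles last at least about one time unit. Taking $M$ large proves part (b). ∎

## References

[1] A. Akao, S. Shirasaka, Y. Jimbo, B. Ermentrout and K. Kotani, *Theta-gamma cross-frequency coupling enables covariance between distant brain regions*, arXiv:1903.12155 (2019).

[2] E. Ott and T. M. Antonsen, Chaos 18, 037113 (2008).

[3] E. Montbrió, D. Pazó and A. Roxin, Phys. Rev. X 5, 021028 (2015).

[4] D. Battaglia, N. Brunel and D. Hansel, Phys. Rev. Lett. 99, 238106 (2007).

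[5] S. Luccioli and A. Politi, Phys. Rev. Lett. 105, 158104 (2010).

[6] D. Pazó and E. Montbrió, Phys. Rev. Lett. 116, 238101 (2016).

[7] G. Contreras-Aso, F. J. Marín-Rodríguez and G. B. Mindlin, arXiv:2611.32826 (2026).

[8] G. B. Ermentrout and N. Kopell, SIAM J. Appl. Math. 46, 233 (1986).

[9] R. Johnson and J. Moser, Commun. Math. Phys. 84, 403 (1982).

[10] R. Johnson, J. Differential Equations 61, 54 (1986).

[11] D. Damanik and J. Fillman, arXiv:2203.03696 (2022).

[12] A. Pikovsky, M. Rosenblum, G. Osipov and J. Kurths, Physica D 104, 219 (1997).

[13] A. Ya. Reznikova, J. Stat. Phys. 25, 291 (1981).

[14] P. D. Carrasco and F. Rodriguez-Hertz, arXiv:2504.06054 (2025).

[15] A. Avila, D. Damanik and Z. Zhang, Invent. Math. 231, 851 (2023).

[16] W. Magnus and S. Winkler, *Hill's Equation* (Interscience, 1966).

[17] G. Borg, Acta Math. 78, 1 (1946); H. Hochstadt, J. Math. Anal. Appl. 102, 599 (1984).

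[18] R. Bowen, Amer. J. Math. 94, 1 (1972) and 95, 429 (1973); R. Bowen and D. Ruelle, Invent. Math. 29, 181 (1975).

[19] J. Aaronson and M. Denker, Stoch. Dyn. 1, 193 (2001).

[20] L.-S. Young, Ann. of Math. 147, 585 (1998).

[21] V. P. Leonov, Theory Probab. Appl. 6, 87 (1961).

[22] M. Sh. Birman and M. Z. Solomyak, J. Soviet Math. 3, 408 (1975).

[23] N. G. de Bruijn and P. Erdős, Indag. Math. 14, 152 (1952).

[24] K. Funahashi and Y. Nakamura, Neural Networks 6, 801 (1993); A. Pinkus, Acta Numerica 8, 143 (1999).

[25] N. Fenichel, J. Differential Equations 31, 53 (1979).

[26] O. Diekmann, S. A. van Gils, S. M. Verduyn Lunel and H.-O. Walther, *Delay Equations* (Springer, 1995), Ch. IX; C. Chicone, J. Differential Equations 190, 364 (2003).
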